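# Optimal Allocation for Nonparametric Density Estimation: Zipf's Law for Stratified Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how a sample of size $n$ should be divided among $M$ strata in order to estimate the population density under integrated squared error. Each stratum can be sampled without limit, and its density lies in a class that need not be convex. We give an allocation that does not depend on the class: strata are drawn with probability proportional to size, and the $j$-th receives a share of order $1/(j\log^2 j)$. If the minimax risk for one density in the class is of order $n^{-\alpha}$, $0<\alpha<1$, this allocation attains the same rate for the population density, whatever the number of strata. No sequential design is faster.

We then consider bounded classes with the metric entropy corresponding to this rate. For $M\le n/(\log n)^{1/(1-\alpha)}$ we find, up to constants, the worst-case risk of every ranked allocation added to a proportional sample. Proportional allocation alone loses a factor of order $1$, $\log M$ or $M^{\alpha-1/2}$ according as $\alpha$ is below, at or above $1/2$. A fixed decreasing sequence of shares $p_j$ attains the rate for all these classes and all $\alpha<1$ if and only if it obeys Zipf's law, $p_j=j^{-1+o(1)}$.

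**Keywords:** *nonparametric density estimation, stratified sampling, optimal allocation, minimax risk, multilevel estimation*

**JEL Classification:** C14, C42

## 1 Introduction

The best allocation of a stratified sample for estimating a mean has been known since Neyman (1934). Much less is known when the object of interest is a density. Bellhouse and Stafford (1999) and Buskirk and Lohr (2005) study kernel estimators under a given survey design. Breunig (2005) goes on to choose the design. He shows that proportional allocation minimizes the approximate integrated mean squared error of a weighted kernel estimator with one optimal window width, whatever the stratum densities may be. His motivating case has many strata with few observations in each.

This raises the question of whether some allocation remains best, regardless of the stratum densities, once the estimator is also free to vary. Proportional allocation is the obvious candidate, and recent results point the same way. In the Gaussian process model of Horiguchi, Ma and Szabó (2023), deeper sampling of subjects at a fixed total budget does not improve the rate for the population function. Garg et al. (2023) observe that one draw per source suffices to learn an average of unrestricted discrete distributions at the i.i.d. rate.

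Those models are convex. Many useful models are not, because averaging destroys their structure. Suppose that the wage density in each region is twice differentiable except for one jump at a local threshold. One such density can be estimated with squared error of order $n^{-4/5}$. The national density has a great many small jumps, and we show that with two observations per region no estimator improves on $n^{-2/3}$.

The purpose of this paper is to show that a universally rate-optimal allocation exists, and that it is far from proportional. It samples a few randomly chosen strata very heavily, more strata less heavily, and so on. Whenever the rate for a single density is $n^{-\alpha}$ with $\alpha<1$, it makes the population density as easy to estimate as the density of one stratum. In the wage example it restores $n^{-4/5}$.

We also prove a converse. Under boundedness and entropy conditions, and with a mild upper limit on $M$, one formula gives the worst-case risk of any ranked allocation added to a proportional sample. Its lower bound holds for sequential designs and arbitrary estimators. At $\alpha=4/5$ the formula shows that proportional allocation loses a factor $M^{3/10}$. It also shows that Zipf's law is necessary for universal optimality.

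The telescoping estimator in Proposition 1 is borrowed from multilevel Monte Carlo (Heinrich, 1998; Giles, 2008). Its nested form is close to those of Rhee and Glynn (2015) and Peherstorfer, Willcox and Gunzburger (2016). The closest work on sample design is Liu (2027), who uses this device to show that unequal replication improves the minimax rate for a distribution of subject means. Liu also describes a related bound of Dewasurendra (2026) for Wasserstein barycenters. Those targets are not identified without replication. Ours is the marginal density of a single observation, for which replication would seem only to waste the sample. To our knowledge, neither the universal optimality nor the risk formula and its consequences have appeared before.

After setting out the model we give the allocation and its guarantees. We then prove the two halves of the risk formula, derive the consequences for optimal allocation, and return to the wage example.

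## 2 Nonparametric Density Estimation: The Choice of Allocation

There are $M$ strata with known population shares $\theta_i>0$ and unknown densities $g_i\in\mathcal G$. Here $\mathcal G$ is a class of densities on $\mathbb R^d$ that is bounded in the $L^2$ norm $\|\cdot\|$. The target is

$$f=\sum_{i=1}^M\theta_i g_i .$$

As in Breunig (2005), strata are treated as large. Stratum $i$ holds an infinite i.i.d. sequence $Y_{i1},Y_{i2},\dots$ with density $g_i$, and different strata are independent.

A *design of size $n$* reads at most $n$ of these values, in order within each stratum, and records their stratum labels. The next stratum may be chosen using random numbers and all earlier data. The *risk* of a design is

$$\inf_{\hat f}\ \sup_{g_1,\dots,g_M\in\mathcal G}E\|\hat f-f\|^2 .$$

Let $R(m)$ be the minimax risk for one density in $\mathcal G$ from $m\ge0$ i.i.d. observations. The strata may all have the same density, so

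$$\text{every design of size $n$ has risk at least } R(n). \tag{1}$$

A *ranked allocation* is a sequence of integers $n_1\ge n_2\ge\dots\ge0$ with $\sum n_j\le n$. To carry it out, draw $I_1,I_2,\dots$ independently with $P(I_j=i)=\theta_i$, and read the first $n_j$ values of stratum $I_j$. Values already read are reused if a stratum is drawn again. The *Zipf allocation* is

$$n_j=\lfloor np_j\rfloor,\qquad p_j=\frac1{4j\log^2(j+1)} , \tag{2}$$

for which $\sum p_j<1$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They never depend on $n$, $M$, the $\theta_i$ or the design.

### 2.1 One allocation for all models

Let $\hat g_m$ be any density estimator based on $m$ observations, with $\hat g_0$ a fixed function. Write $\hat g_{i,m}$ for its value on the first $m$ observations of stratum $i$, and put

$$e(m)=\sum_i\theta_iE\|\hat g_{i,m}-g_i\|^2 .$$

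Under a ranked allocation we can compute the finite sum

$$\hat f=\hat g_0+\sum_{j\ge1}\frac1j\sum_{k=1}^j\left(\hat g_{I_k,n_j}-\hat g_{I_k,n_{j+1}}\right). \tag{3}$$

**Proposition 1:** For every population and every ranked allocation, the estimator (3) satisfies

$$E\|\hat f-f\|^2\le4\sum_{j\ge1}\frac{e(n_j)}{j^2}. \tag{4}$$

**Proof:** Condition on all the $Y_{it}$, so that only the $I_k$ are random. The sum telescopes in expectation, and the conditional mean of $\hat f$ is $\sum_i\theta_i\hat g_{i,n_1}$. By convexity its expected squared distance from $f$ is at most $e(n_1)$.

Let $I$ have the law of $I_1$ and put $\Delta_j=\hat g_{I,n_j}-\hat g_{I,n_{j+1}}$. Define variances and covariances using the $L^2$ inner product. The $j$-th and $k$-th averages in (3) share $\min(j,k)$ strata, so their covariance is $\mathrm{Cov}(\Delta_j,\Delta_k)/\max(j,k)$. Since $1/l=\sum_{r\ge l}1/(r(r+1))$, the conditional variance of $\hat f$ equals

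$$\sum_{r\ge1}\frac{\mathrm{Var}(\Delta_1+\dots+\Delta_r)}{r(r+1)}=\sum_{r\ge1}\frac{\mathrm{Var}(\hat g_{I,n_1}-\hat g_{I,n_{r+1}})}{r(r+1)} .$$

The $r$-th numerator has expectation at most $2e(n_1)+2e(n_{r+1})$. The total error is therefore at most $3e(n_1)+\sum_{j\ge2}2e(n_j)/(j(j-1))$, which gives (4). $\diamondsuit$

The following condition says that the model is nonparametric. It holds whenever $R(m)$ is of order $m^{-\beta}$ with $0<\beta<1$, with or without logarithmic factors.

**(A1)** For some $0<\alpha<1$ and $A<\infty$, we have $R(m)\le A\left(\frac{n+1}{m+1}\right)^{\alpha}R(n)$ whenever $0\le m\le n$.

**Corollary 1:** Under (A1), for all $n\ge 1$, $M$ and $\theta$, the Zipf allocation has risk at most $C_\alpha A\,R(n)$. By (1), it is within a constant factor of the best sequential design.

**Proof:** Take the $\hat g_m$ to be minimax, so that $e(m)\le R(m)$. Since $(n+1)/(n_j+1)\le2/p_j$, the bound (4) is at most $4AR(n)\sum_jj^{-2}(2/p_j)^\alpha$. This series converges. $\diamondsuit$

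The design does not involve $\mathcal G$ or $\alpha$. If the $\hat g_m$ attain the rates of several such classes at once, so does (3).

Without (A1), the benchmark $R(n)$ can be unattainable. The next result finds the right benchmark for many equal strata, up to logarithms, with no further assumption on $\mathcal G$. Put

$$\Psi(n)=\max_{0\le m\le n}(m+1)R(m).$$

**Proposition 2:** The Zipf allocation always has risk at most $C\log^3(n+1)\,\Psi(n)/n$, with $C$ absolute. If $\theta_i=1/M$ and $M\ge16n$, every design of size $n$ has risk at least $\Psi(n)/(96n)$.

**Proof:** For the first claim, insert $R(n_j)\le\Psi(n)\min\{1,1/(np_j)\}$ in (4).

For the second we use the minimax theorem (Fan, 1953): $R(m)$ is attained, and equals the supremum of the Bayes risks over finitely supported priors. The theorem applies because estimators with values in a closed $L^2$ ball containing $\mathcal G$ form a weakly compact convex set, on which each risk is convex and weakly lower semicontinuous.

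Suppose that a design and estimator have maximum error $\varepsilon^2$. Fix $0\le m\le n$ and a finitely supported prior. Put $K=\lceil16n/(m+1)\rceil$, so that $K\le M$ and $K\le18n/(m+1)$. Divide the strata into $K$ groups, each with share at least $1/(2K)$. Give each group a common density, drawn independently from the prior.

The likelihood factors over groups, even under sequential sampling, so the group densities are independent given the data. If $v_k$ is the expected posterior variance of the $k$-th, then $\varepsilon^2\ge\sum_kv_k/(4K^2)$.

Now let a single unknown density be drawn from the prior. Place it in a uniformly chosen group, simulate the other groups, run the design, and report its posterior mean. This procedure has Bayes risk at most $4K\varepsilon^2$. On average it uses at most $n/K\le(m+1)/16$ real observations. It therefore asks for more than $\lceil m/2\rceil$ of them with probability at most $1/8$. In that event, abandon it and apply a minimax estimator to $\lfloor m/2\rfloor$ fresh observations.

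At most $m$ observations are used in all. Taking the supremum over priors gives

$$R(m)\le4K\varepsilon^2+\tfrac18R(\lfloor m/2\rfloor).$$

Multiplying by $m+1$ and maximizing over $m$ gives $\Psi(n)\le72n\varepsilon^2+\Psi(n)/4$. $\diamondsuit$

### 2.2 What a given allocation can achieve

To compare allocations we use the usual entropy description of a model with rate $n^{-\alpha}$ (Yang and Barron, 1999). Fix $0<\alpha<1$.

**(A2)** Every $g\in\mathcal G$ is bounded by $B$. For each integer $m\ge1$ there is a finite set $\mathcal N_m\subset\mathcal G$ with

$$\log|\mathcal N_m|\le Am^{1-\alpha},\qquad \sup_{g\in\mathcal G}\min_{h\in\mathcal N_m}\|g-h\|^2\le Am^{-\alpha}.$$

Constants may now depend on $A$, $B$ and $\alpha$. After taking unions and enlarging $A$, we may assume that the $\mathcal N_m$ are nested. Put $\mathcal D_m=\{h-h':h,h'\in\mathcal N_m\}$. We need a standard maximal inequality.

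**Lemma 1:** Let $X_t$ be finitely many independent variables with densities bounded by $B$. Let $0\le a_t\le1/\nu$ with $\sum a_t=1$, and put $Z(u)=\sum a_t\{u(X_t)-Eu(X_t)\}$. For $0<\lambda\le1$,

$$E\max_{u\in\mathcal D_m}\left\{2Z(u)-\lambda\|u\|^2\right\}\le\frac{4B\log|\mathcal D_m|}{\lambda\nu}.$$

**Proof:** Put $s=\lambda\nu/(4B)$. Each summand of $2sZ(u)$ is at most one in absolute value. From $e^x\le1+x+x^2$ on $[-1,1]$ we obtain

$$Ee^{2sZ(u)}\le\exp(4s^2B\|u\|^2/\nu)=\exp(s\lambda\|u\|^2).$$

Bound the exponential of $s$ times the maximum by a sum over $u$, and apply Jensen's inequality. $\diamondsuit$

From here on, $\hat g_m$ minimizes $\|h\|^2-\frac2m\sum_{t\le m}h(Y_t)$ over $h\in\mathcal N_m$. Let $h^\circ\in\mathcal N_m$ be nearest to the true density $g$. Let $W$ be the maximum in Lemma 1 with $\nu=m$ and $\lambda=1/4$. Then

$$\|\hat g_m-g\|^2\le\|h^\circ-g\|^2+2Z(\hat g_m-h^\circ)\le\tfrac32\|h^\circ-g\|^2+W+\tfrac12\|\hat g_m-g\|^2 ,$$

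and hence

$$E\|\hat g_m-g\|^2\le Cm^{-\alpha}. \tag{5}$$

By (4), the Zipf allocation has risk at most $Cn^{-\alpha}$ under (A2). If $\mathcal G$ is convex then $f\in\mathcal G$, and the argument for (5) applies directly to a weighted proportional sample. Proportional allocation can therefore lose this rate only in nonconvex models.

For $M\le n$, let $\mathcal M$ be the set of powers of two $m$ with $n/(2M)<m\le n$. For a nonincreasing function $J\ge0$ define

$$\boxed{\ \Phi(J)=\sum_{m\in\mathcal M}\frac{m^{-\alpha}}{J(m)+\sqrt{n/m}}\ } \tag{6}$$

Here $J(m)$ will count the strata sampled to depth $m$. Features of a stratum density that become visible at that depth have squared size about $m^{-\alpha}$. Their population average can be estimated either from those $J(m)$ strata or from the pooled sample. The formula says that the pooled sample is worth $\sqrt{n/m}$ such strata.

**Proposition 3:** Assume (A2) and $M\le n$. Read the first $b_i\ge n\theta_i/4$ values of every stratum $i$, and also carry out a ranked allocation. With $J(m)=\#\{j:n_j\ge m\}$, the risk is at most $C\Phi(J)$.

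**Proof:** Let $m_0$ and $m_1$ be the least and greatest elements of $\mathcal M$. Put $\check g_i=\hat g_{i,\min(b_i,m_0)}$, which is observed. Define

$$\Delta_{i,m_0}=\hat g_{i,m_0}-\check g_i,\qquad \Delta_{i,m}=\hat g_{i,m}-\hat g_{i,m/2}\quad(m>m_0),\qquad F_m=\sum_i\theta_i\Delta_{i,m}.$$

These need not be observed, but $\Delta_{i,m}\in\mathcal D_m$. By concavity, $\sum\theta_ib_i^{-\alpha}\le(4M/n)^\alpha\le Cm_0^{-\alpha}$. Together with (5) this gives

$$\sum_i\theta_iE\|\Delta_{i,m}\|^2\le Cm^{-\alpha}\qquad(m\in\mathcal M). \tag{7}$$

Let $S=\{m\in\mathcal M:J(m)\ge\sqrt{n/m}\}$ and $S'=\mathcal M\setminus S$.

*Depths in $S$.* Estimate $F_m$ by $\hat F_m=J(m)^{-1}\sum_{j\le J(m)}\Delta_{I_j,m}$, which is observed. For $m\le m'$ in $S$, conditioning as in Proposition 1 and using (7) gives

$$E\langle\hat F_m-F_m,\hat F_{m'}-F_{m'}\rangle\le C(mm')^{-\alpha/2}/J(m).$$

The sum over $m'\ge m$ is geometric, so

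$$E\Big\|\sum_{m\in S}(\hat F_m-F_m)\Big\|^2\le C\sum_{m\in S}\frac{m^{-\alpha}}{J(m)}. \tag{8}$$

*Depths in $S'$.* For probability distributions $\mu_m$ on $\mathcal D_m$, $m\in S'$, put

$$F_\mu=\sum_i\theta_i\check g_i+\sum_{m\in S}\hat F_m+\sum_{m\in S'}\int u\,d\mu_m(u).$$

With $\lambda_m=\sqrt{m/n}$, let $\hat\mu$ minimize

$$\|F_\mu\|^2-2\sum_i\frac{\theta_i}{b_i}\sum_{t\le b_i}F_\mu(Y_{it})+\sum_{m\in S'}\lambda_m\int\|u\|^2d\mu_m(u),$$

and set $\hat f=F_{\hat\mu}$. The first two terms equal $\|F_\mu-f\|^2-\|f\|^2-2Z(F_\mu)$. Here $Z$ is as in Lemma 1, with weights $\theta_i/b_i$ and $\nu=n/4$. Let $W_m=\max_{u\in\mathcal D_m}\{2Z(u)-\lambda_m\|u\|^2\}$.

Compare $\hat\mu$ with the choice $\mu_m^\circ$ that gives mass $\theta_i$ to $\Delta_{i,m}$. Since $Z$ is linear and $\mathcal D_m$ is symmetric,

$$\|\hat f-f\|^2\le\|F_{\mu^\circ}-f\|^2+2\sum_{m\in S'}\Big(W_m+\lambda_m\sum_i\theta_i\|\Delta_{i,m}\|^2\Big). \tag{9}$$

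This holds for every sample, so no independence between the two parts of the estimator is needed. By Lemma 1 and (7), the $m$-th summand has expectation at most $Cm^{-\alpha}/\sqrt{n/m}$. Also

$$F_{\mu^\circ}-f=\sum_{m\in S}(\hat F_m-F_m)+\sum_i\theta_i(\hat g_{i,m_1}-g_i).$$

The first part is controlled by (8), and the second has expected squared norm at most $Cn^{-\alpha}$. Finally, $J(m_1)\le2$ implies $n^{-\alpha}\le4\Phi(J)$. Adding these bounds proves the result. $\diamondsuit$

### 2.3 A lower bound for sequential designs

We now show that a single class makes (6) sharp for all allocations at once.

**Proposition 4:** For each $0<\alpha<1$ there is a class $\mathcal G_\alpha$ of densities on $[0,1]$, with values in $[1/2,3/2]$, that satisfies (A2), has $R(n)\ge cn^{-\alpha}$, and has the following property. Let

$$\theta_i=1/M,\qquad M\le n,\qquad (n/M)^{1-\alpha}\ge\log M, \tag{10}$$

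and let $J\ge0$ be nonincreasing. Consider any design of size $n$. Suppose that, in every population and for every $m\in\mathcal M$ with $m>2n/M$, the expected number of strata read at least $m$ times is at most $J(m)$. Then the design has risk at least $c\Phi(J)$.

The construction uses a small set of densities whose mixtures imitate those of a much larger set, as long as no stratum is read more than $m$ times. The random choice in Step 1 is the soft covering argument of Wyner (1975) and Han and Verdú (1993).

**Proof:** For $m=1,2,4,\dots$ put

$$q_m=(1-2^{-\alpha})m^{-\alpha},\qquad H_m=\lceil m^{1-\alpha}\rceil .$$

Partition $[0,1]$ into intervals $E_m$ of length $q_m$. Note that $q_m\le H_m/m$. We drop the subscript when $m$ is fixed.

Given an integer $D$, divide $E$ into $D$ equal cells. Let $\phi_k$ be $+1$ on the left half of cell $k$, $-1$ on its right half, and zero elsewhere. For $w\in[-1,1]^D$ put $u_w=\frac12\sum_kw_k\phi_k$.

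*Step 1: codebooks.* Fix $m$ and an integer $2\le K\le e^H$. Put $D=KH$ and $\eta=K^{-1/2}$. For $\sigma\in\{\pm1\}^D$, let $\pi_\sigma$ be the law of $D$ independent signs with means $\eta\sigma_k$. For a law $\nu$ on $\{\pm1\}^D$, let $Q(\nu)$ be the joint density of $m$ draws from $1+u_w$, where $w\sim\nu$ is common to the draws.

We claim that there are a set $\mathcal C\subset\{\pm1\}^D$ with $|\mathcal C|\le e^{9H}$ and laws $\nu_\sigma$ on $\mathcal C$ such that

$$2^{-D}\sum_\sigma\mathrm{TV}\big(Q(\nu_\sigma),Q(\pi_\sigma)\big)\le e^{-3H}. \tag{11}$$

Draw $T=\lceil e^{8H}\rceil$ independent uniform sign vectors $w^1,\dots,w^T$. Put $r_\sigma(w)=\prod_k(1+\eta\sigma_kw_k)$ and

$$\tilde Q_\sigma=\frac1T\sum_{t\le T}r_\sigma(w^t)\,(1+u_{w^t})^{\otimes m}.$$

This function has expectation $Q(\pi_\sigma)$, and

$$E\|\tilde Q_\sigma-Q(\pi_\sigma)\|^2\le T^{-1}(1+\eta^2)^D(1+q/4)^m\le e^{-6H}.$$

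The expected $L^1$ distance on $[0,1]^m$ is thus at most $e^{-3H}$. Let $\nu_\sigma$ give $w^t$ weight proportional to $r_\sigma(w^t)$. Then $Q(\nu_\sigma)$ is $\tilde Q_\sigma$ normalized, and normalizing at most doubles the $L^1$ distance to a density. Total variation is half the $L^1$ distance. Averaging over $\sigma$ shows that some realization satisfies (11). Fix one for each pair $(m,K)$.

*Step 2: the class.* Let $\mathcal U_m$ consist of zero, the $u_w$ with $w\in\{\pm1\}^{H_m}$, and the $u_w$ with $w$ in any codebook for $m$. Then $\log|\mathcal U_m|\le11H_m$. Define

$$\mathcal G_\alpha=\Big\{1+\sum_mu_m:\ u_m\in\mathcal U_m\Big\}.$$

Deleting the terms beyond $m$ leaves squared error at most $Cm^{-\alpha}$, and leaves a set of log-cardinality at most $Cm^{1-\alpha}$. So (A2) holds.

To bound $R(n)$, take the power of two $m\in[2n,4n)$ and the density $1+u_w$ with $w$ uniform on $\{\pm1\}^{H_m}$. Each cell has probability at most $1/(2n)$, so it is empty with probability at least $1/2$. Its sign is then uniform given the data. Hence $R(n)\ge q_m/8\ge cn^{-\alpha}$.

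*Step 3: the design cannot find $\sigma$.* Put $C_0=4000$ and suppose $M\ge M_0$, where $M_0\ge6C_0^2$ depends only on $\alpha$. Fix $m\in\mathcal M$ with $H\ge\log M$. We take $M_0$ large enough that this forces $1/q\le e^H$ and $8e^{-H}\le1/C_0$.

Let $N$ bound the expected number of strata read at least $m$ times, in every population. Let $K$ be an integer with

$$C_0\big(N+\sqrt{n/m}\big)\le K\le M/C_0 . \tag{12}$$

In particular $2\le K\le e^H$. Draw $\sigma$ uniformly. Given $\sigma$, draw $w_1,\dots,w_M$ independently from $\nu_\sigma$, and let $u_{w_i}$ be the component of $g_i$ on $E$. The other components may have any law independent of these variables.

Say that an estimate $\hat\sigma$ *succeeds* if it differs from $\sigma$ in at most $D/4$ coordinates. We show that

$$P(\hat\sigma\text{ succeeds})\le1/2. \tag{13}$$

Every density in the class gives mass $q$ to $E$. An observation from $g_i$ can therefore be generated from a draw $X$ with density $1+u_{w_i}$. Keep $X$ if it lies in $E$, and otherwise redraw from $g_i$ conditioned on the complement of $E$. The redrawing does not involve $w_i$.

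Call the first $m$ such $X$'s in a stratum its *record*. Generate the later ones by applying the quantile function of $1+u_{w_i}$ to independent uniform variables. Let $\omega$ collect these uniforms, the other components, the randomness used in redrawing, and all random numbers used by the design and estimator. Then $\omega$ is independent of $\sigma$, the $w_i$ and the records.

Put $L=\lceil8N\rceil$. For each list $a\in\mathcal C^L$ define a *replay* of the survey as follows. Run the design and estimator, but generate the later draws of the $r$-th stratum to be read beyond its record using $a_r$ in place of $w_i$. The replay stops and fails if more than $L$ strata are read beyond their records, or if more than $8nq$ of the record entries read lie in $E$. A replay is a function of the records and $\omega$ alone.

By Markov's inequality, the actual survey violates each limit with probability at most $1/8$. When it violates neither, it coincides with one of the replays. Thus

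$$P(\hat\sigma\text{ succeeds})\le\tfrac14+P(\text{some replay succeeds}).$$

Given $\sigma$, the records are independent with density $Q(\nu_\sigma)$. By (11), replacing this density with $Q(\pi_\sigma)$ changes the last probability by at most $Me^{-3H}\le e^{-2H}$.

After the replacement, the records are generated by independent signs $w_{ik}$ with means $\eta\sigma_k$. Whether an entry lies in $E$, and in which cell, does not depend on these signs. An entry of record $i$ in cell $k$ depends only on $w_{ik}$. A fixed replay can therefore be simulated by inspecting at most $8nq$ signs, chosen sequentially.

Let $P_0$ be the law of this simulation when all signs are fair. The likelihood ratio against $P_0$ is the product of $1+\eta\sigma_kw_{ik}$ over the inspected signs. Under $P_0$ each factor has conditional second moment $1+\eta^2$, so the ratio has second moment at most $e^{8nq\eta^2}$. Also, under $P_0$ the output is independent of $\sigma$, and by Hoeffding's inequality it succeeds with probability at most $e^{-D/8}$. By the Cauchy–Schwarz inequality, a fixed replay succeeds with probability at most $\exp(4nq\eta^2-D/16)$.

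Condition (12), with $n/m\ge1$ and $q\le H/m$, gives

$$L\log|\mathcal C|\le72(N+1)H\le\frac{72D}{C_0},\qquad 4nq\eta^2\le\frac{4nH}{mK}\le\frac{4D}{C_0^2}.$$

A union bound over lists now gives

$$P(\hat\sigma\text{ succeeds})\le\tfrac14+e^{-2H}+e^{-D/32}\le\tfrac12 ,$$

which proves (13).

*Step 4: the loss on $E$.* On $E$ we have $f=1+u_{\bar w}$, where $\bar w=M^{-1}\sum w_i$. Given an estimator $\hat f$, put $\hat w_k=2D\langle\hat f,\phi_k\rangle/q$. Write $|\cdot|_2$ and $|\cdot|_1$ for the usual vector norms. Bessel's inequality gives

$$\int_E(\hat f-f)^2\ge\frac q{4D}|\hat w-\bar w|_2^2 .$$

Applying (13) to the signs of $\hat w$ gives $E|\hat w-\eta\sigma|_2^2\ge\eta^2D/8$.

Let $v_\sigma$ be the mean of $\nu_\sigma$. The one-observation marginals in (11) are at total variation distance $q|v_\sigma-\eta\sigma|_1/(4D)$. Hence $E|v_\sigma-\eta\sigma|_1\le4De^{-2H}$. Since $\eta^2\ge C_0/M$ and $\eta^2\ge e^{-H}$,

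$$E|\bar w-\eta\sigma|_2^2\le D/M+8De^{-2H}\le2\eta^2D/C_0 .$$

It follows that $E|\hat w-\bar w|_2^2\ge\eta^2D/16-2\eta^2D/C_0\ge\eta^2D/32$. Therefore

$$E\int_E(\hat f-f)^2\ge\frac q{128K}. \tag{14}$$

*Step 5: adding the depths.* If $M<M_0$, then $\Phi(J)\le Cn^{-\alpha}\le CR(n)$, and (1) suffices.

Otherwise let $\mathcal M'=\{m\in\mathcal M:m\ge3C_0^2n/M\}$, which is not empty. For $m\in\mathcal M'$ take

$$N=\min\{J(m),n/m\},\qquad K=\big\lceil C_0(N+\sqrt{n/m})\big\rceil .$$

Then $K\le3C_0n/m\le M/C_0$, so (12) holds. Also $H_m\ge\log M$ by (10). Use the priors of Step 3 independently for all $m\in\mathcal M'$, and set the remaining components to zero. The intervals are disjoint, so the bounds (14) add. The Bayes risk is at least $c$ times the part of (6) indexed by $\mathcal M'$.

A bounded number of terms has been omitted. The denominators in (6) are nonincreasing in $m$, so each omitted term is at most a constant times the first retained one. $\diamondsuit$

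### 2.4 Optimal allocation

For $M\le n/4$, call a design *supplemented* if it reads $b_i=\lceil n\theta_i/4\rceil$ values from each stratum and also carries out a ranked allocation with $\sum n_j\le n/2$. Its size is at most $n$. With equal strata, at most $J(m)=\#\{j:n_j\ge m\}$ strata are read $m$ or more times when $m>2n/M$. Propositions 3 and 4 therefore give the risk formula.

**Corollary 2:** Under (A2), every supplemented design has risk at most $C\Phi(J)$. For the class $\mathcal G_\alpha$, under (10), its risk is at least $c\Phi(J)$.

We can now measure the cost of proportional allocation. Put

$$\kappa_\alpha(M)=\begin{cases}1,&\alpha<1/2,\\ \log(2M),&\alpha=1/2,\\ M^{\alpha-1/2},&\alpha>1/2.\end{cases}$$

**Corollary 3:** Under (A2), proportional allocation, with the $n\theta_i$ positive integers, has risk at most $Cn^{-\alpha}\kappa_\alpha(M)$. For $\mathcal G_\alpha$, under (10), both proportional allocation and simple random sampling have risk at least $cn^{-\alpha}\kappa_\alpha(M)$, while the Zipf allocation has risk at most $Cn^{-\alpha}$.

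**Proof:** For proportional allocation take $J=0$ in Propositions 3 and 4. The sum $\Phi(0)=n^{-\alpha}\sum_{m\in\mathcal M}(n/m)^{\alpha-1/2}$ is geometric and has the stated order.

Under simple random sampling, Chernoff's bound shows that the expected number of strata read more than $2n/M$ times is at most $Me^{-n/(3M)}$. By (10) this is bounded by a constant depending only on $\alpha$. Taking $J$ equal to that constant changes $\Phi(0)$ only by a constant factor. The bound for the Zipf allocation was noted after (5). $\diamondsuit$

The value $\alpha=1/2$ corresponds to metric entropy of order $\epsilon^{-2}$. This is the known critical exponent for the entropy of convex hulls (Carl, Kyrezi and Pajor, 1999; Gao, 2001).

Next, fix shares $p_1\ge p_2\ge\dots\ge0$ with $\sum p_j\le1/2$. Call them *$\alpha$-optimal* if, for every class satisfying (A2) with exponent $\alpha$, the supplemented design with $n_j=\lfloor np_j\rfloor$ has risk $O(n^{-\alpha})$, uniformly in $M\le n/4$ and $\theta$.

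**Corollary 4:** For $1/2\le\alpha<1$, the shares are $\alpha$-optimal if and only if

$$\sum_{j\ge1}j^{-2}p_j^{-\alpha}<\infty. \tag{15}$$

They are $\alpha$-optimal for every $0<\alpha<1$ if and only if $p_j=j^{-1+o(1)}$.

**Proof:** By (4) and (5), condition (15) is sufficient for any $\alpha$.

For necessity, use $\mathcal G_\alpha$ with $M=2^k$, and let $n$ be a power of two large enough for (10). Then $J(n/2^l)=G_l$, where $G_l=\#\{j:p_j\ge2^{-l}\}$. Since $k$ is arbitrary, Corollary 2 implies

$$\sum_{l\ge0}\frac{2^{l\alpha}}{G_l+2^{l/2}}<\infty .$$

The terms tend to zero and $\alpha\ge1/2$, so $G_l\ge2^{l/2}$ eventually. Thus $\sum_l2^{l\alpha}/(1+G_l)<\infty$. Now $p_j^{-\alpha}\le2\sum_{l:\,G_l<j}2^{l\alpha}$ and $\sum_{j>G_l}j^{-2}\le2/(1+G_l)$. Exchanging the order of summation gives (15).

By monotonicity, the tail of (15) from $j$ onward is at least $p_j^{-\alpha}/j$. Hence (15) forces $p_j\ge c_{\alpha,p}\,j^{-1/\alpha}$. We always have $p_j\le1/j$, and letting $\alpha$ increase to one gives $p_j=j^{-1+o(1)}$. Conversely, this relation implies (15) for every $\alpha<1$. $\diamondsuit$

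Sequential sampling does not remove the need for such unequal samples. Suppose that a design has risk at most $Cn^{-\alpha}$ on $\mathcal G_\alpha$ under (10). By Proposition 4, for each $m\in\mathcal M$ there is a population in which it reads, on average, at least $c(n/m)^\alpha-\sqrt{n/m}$ strata to depth $m$.

### 2.5 An illustration: thresholds that vary across strata

The class $\mathcal G_\alpha$ was built to be a worst case, but the loss also occurs in a familiar model. For $s>1$, let $\mathcal T_s$ consist of the densities on $[0,1]$ of the form $v+\xi\mathbf 1_{(\tau,1]}$. Here $v$ has Hölder norm of order $s$ at most $2$, $|\xi|\le1$ and $\tau\in[0,1]$.

The Hölder ball has metric entropy $O(\epsilon^{-1/s})$ (Kolmogorov and Tikhomirov, 1959), and $(\xi,\tau)$ adds only $O(\log(1/\epsilon))$. So (A2) holds with $\alpha=2s/(2s+1)$, and the Zipf allocation has risk $O(n^{-2s/(2s+1)})$.

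**Proposition 5:** Let $\mathcal G=\mathcal T_s$ and $\theta_i=1/M$. Read $m\ge1$ values from every stratum, so that $n=mM$. If $M/m$ exceeds an absolute constant, the risk is at least $c(nm)^{-2/3}$.

**Proof:** We use Assouad's method with the densities $g_\tau=1+\frac12(\mathbf 1_{(\tau,1]}-1+\tau)$. They take values in $[1/2,3/2]$ and satisfy $\int|g_\tau-g_{\tau'}|\le|\tau-\tau'|$.

Divide $[0,1]$ into $m$ equal blocks, and assign between $M/(2m)$ and $2M/m$ strata to each. Divide each block into $L=\lceil10(M/m)^{1/3}\rceil$ cells of length $\delta=1/(mL)$. Then $\delta$ is of order $(nm)^{-1/3}$.

Give each cell an independent fair bit. Let $\tau_k$ be the left end of cell $k$ if its bit is zero, and its midpoint otherwise. Each stratum independently picks a uniform cell $k$ in its block and receives the density $g_{\tau_k}$.

Fix all bits but one. Flipping that bit replaces a density $g$ by $g'$, and affects only the strata of one block. For such a stratum the data have density $L^{-1}\sum_kg_{\tau_k}^{\otimes m}$, the sum running over that block. By convexity of $1/x$, the $\chi^2$ divergence caused by the flip is at most

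$$L^{-2}\max_k\int\frac{(g^{\otimes m}-g'^{\otimes m})^2}{g_{\tau_k}^{\otimes m}}=L^{-2}\max_k\,(a_1^m+a_2^m-2a_3^m),$$

where $a_1=\int g^2/g_{\tau_k}$, $a_2=\int g'^2/g_{\tau_k}$ and $a_3=\int gg'/g_{\tau_k}$.

All ratios of these densities are at most $3$. Hence each $a_r$ lies in $[0,1+3/m]$, and both $|a_1-a_3|$ and $|a_2-a_3|$ are at most $3\delta/2$. The divergence is therefore at most $3e^3m\delta/L^2\le61/L^3$. The Kullback–Leibler divergence for the whole sample is at most $122(M/m)/L^3<1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

Let $\psi_k$ equal $\delta^{-1/2}$ on the right half of cell $k$, $-\delta^{-1/2}$ on the left half, and zero elsewhere. If the bit of that cell is zero, then $\langle f,\psi_k\rangle=0$. If it is one, then $\langle f,\psi_k\rangle$ is $\sqrt\delta/4$ times the fraction of strata that picked the cell.

The number of those strata is binomial with mean at least $M\delta/2$, which exceeds $32$ when $M/m$ is large. By Chebyshev's inequality, $\langle f,\psi_k\rangle\ge\delta^{3/2}/16$ with probability at least $7/8$ when the bit is one.

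Any estimator of this coefficient thus errs by at least $\delta^{3/2}/32$ with probabilities that sum, over the two values of the bit, to at least $3/4-1/8$. The $\psi_k$ are orthonormal. Summing over the $1/\delta$ cells gives Bayes risk at least $c\delta^2$. $\diamondsuit$

For $s=2$, proportional allocation therefore misses the rate $n^{-4/5}$ whenever the number of observations per stratum is $o(n^{1/5})$. With a bounded number per stratum it cannot improve on $n^{-2/3}$, however smooth the densities are away from their thresholds.

## 3 Concluding Remarks

Breunig's rule remains rate-optimal for convex models satisfying (A2), and for all such models with $\alpha<1/2$. At faster rates and with many strata it can lose a power of $M$. Structure within strata is then useful only if some strata are sampled deeply enough to reveal it. A survey can keep a proportional sample for its other purposes and spend a fixed fraction of its budget on a Zipf supplement. Under (A1), this gives the optimal rate without any choice of model at the design stage.

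The results have limits. They concern rates under integrated squared error. The constant in Corollary 1 grows as $\alpha$ approaches one, and we make no claim about gains at a particular sample size. The estimators need stratum labels, and every stratum must be large enough to supply a fixed fraction of the sample. Proposition 4 excludes the range in which $n/M$ is below a power of $\log M$, and Proposition 2 leaves a logarithmic gap for classes that fail (A1). Exact constants, and the corresponding theory for absolute error, remain open.

## References

Bellhouse, D. R. and Stafford, J. E. (1999). Density estimation from complex surveys. *Statistica Sinica*, 9:407–424.

Breunig, R. (2005). Nonparametric density estimation for stratified samples. Working Papers in Economics and Econometrics No. 459, Australian National University. Revised 2006.

Buskirk, T. D. and Lohr, S. L. (2005). Asymptotic properties of kernel density estimation with complex survey data. *Journal of Statistical Planning and Inference*, 128:165–190.

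Carl, B., Kyrezi, I. and Pajor, A. (1999). Metric entropy of convex hulls in Banach spaces. *Journal of the London Mathematical Society*, 60:871–896.

Dewasurendra, P. (2026). Optimal measurement allocation for Wasserstein barycenters. Preprint, doi:10.5281/zenodo.25736525.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences*, 39:42–47.

Gao, F. (2001). Metric entropy of convex hulls. *Israel Journal of Mathematics*, 123:359–364.

Garg, S., Pabbaraju, C., Shiragur, K. and Valiant, G. (2023). Testing with non-identically distributed samples. arXiv:2311.11194.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research*, 56:607–617.

Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 39:752–772.

Heinrich, S. (1998). Monte Carlo complexity of global solution of integral equations. *Journal of Complexity*, 14:151–175.

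Horiguchi, A., Ma, L. and Szabó, B. T. (2023). Sampling depth trade-off in function estimation under a two-level design. arXiv:2310.02968.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2):3–86.

Liu, Y. (2027). Replication counts for estimating a distribution of means. arXiv:2612.50815.

Neyman, J. (1934). On the two different aspects of the representative method. *Journal of the Royal Statistical Society*, 97:558–625.

Peherstorfer, B., Willcox, K. and Gunzburger, M. (2016). Optimal model management for multifidelity Monte Carlo estimation. *SIAM Journal on Scientific Computing*, 38:A3163–A3194.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63:1026–1043.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21:163–179.

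Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27:1564–1599.
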